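# When Is the Regularized Efficient Portfolio Efficient after Cross-Validation?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Regularized Efficient Portfolio (REP) of Luo, Zhou, and Zhou (2024) is a LASSO whose radius is a cross-validated fraction of the $\ell_1$ norm of the least squares portfolio. We ask whether the rule is still asymptotically efficient once this tuning step is included. We assume normal returns, a fixed number of priced factors, bounded variances, covariance eigenvalues bounded away from zero, a fine tuning grid, and a number of factors $N$ at most polynomial in the sample size $T$. We show that refitting multiplies the correct radius by an observable ratio that need not tend to one. There is a threshold $T^*$ of order $N$. For $T/T^*$ bounded below one, REP is efficient if and only if $|T-N|\to\infty$. For $T/T^*$ bounded above one, it is efficient if and only if $T/N^2\to\infty$. A longer sample can therefore destroy efficiency, and REP can fail where plain OLS succeeds. Rescaling the radius restores efficiency. The same results hold for Gaussian linear regression.

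***JEL classification*: G11; G12; C13; C58**

***Keywords*: Pricing kernel, Cross-validation, LASSO, Phase transition, Sharpe ratio**

## 1 Introduction

Which factors enter a sparse estimate of the pricing kernel depends on how much the estimate is shrunk. Luo, Zhou, and Zhou (2024, henceforth LZZ) regress a constant on factor returns subject to an $\ell_1$ bound. They prove that the resulting portfolio approaches mean-variance efficiency when the bound is fixed and at least the norm $\lambda$ of the efficient weights. Since $\lambda$ is unknown, they write the bound as a fraction $\xi$ of the norm of the least squares portfolio and choose $\xi$ by ten-fold cross-validation (CV). Their theorem does not cover this step.

In this paper, we determine when the portfolio tuned in this way is efficient. The difficulty is that $\xi$ is selected with one denominator and used with another. With many factors, the least squares norm is mostly estimation error, so it changes when the held-out observations are returned to the sample. Throughout, we assume normal returns, finitely many priced factors, bounded variances, and covariance eigenvalues bounded away from zero. Pervasive common components are allowed.

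Our first contribution is a formula for the radius that REP uses. We show that CV sets the smallest of the training radii equal to $\lambda$ in the limit. The final radius is thus $\lambda$ times an observable ratio of least squares norms. With $K$ folds, $N/\sqrt T\to\infty$, and $N/T\to\rho<1-1/K$, this ratio converges to
$$
\sqrt{\frac{1-1/K-\rho}{1-\rho}}<1
$$
for every admissible covariance matrix. The efficient portfolio is then infeasible, even when $\rho=0$ and OLS is efficient.

Our second contribution is a phase diagram. For a given market there is a threshold $T^*$, which is about $N/0.948$ for ten folds and uncorrelated factors of equal variance. Below the threshold, REP is efficient except when $T-N$ stays bounded. Above it, REP is inefficient until the sample is much longer than $N^2$.

Our third contribution is a guarantee for a simple repair. Multiplying the selected fraction by the smallest training norm gives an efficient portfolio in all of these regimes, with weights that converge in $\ell_1$.

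The closest earlier work is Krämer (2009). She found in simulations that a LASSO tuned by this fraction has peaks in test error when the number of variables equals the full or the training sample size. She traced the peaks to the denominator and proposed a normalization. We prove that both peaks occur and that her normalization works. We also show that the failure reaches far beyond the peaks, down to $N$ of order $\sqrt T$. The fraction goes back to Tibshirani (1996) and is used in the `lars` software, so the result matters outside finance.

A second strand of literature gives guarantees for the cross-validated LASSO indexed by a radius or a penalty (Chatterjee and Jafarov, 2015; Homrighausen and McDonald, 2017; Chetverikov, Liao, and Chernozhukov, 2021). Zhu and Jiang (2027) characterize how the optimal penalty shifts between training and full samples when $N/T$ has a positive limit. These papers do not treat the fraction. Chatterjee (2014) shows, for well-conditioned designs, that the error of the constrained LASSO depends sharply on whether a deterministic radius is below, at, or above $\lambda$. Our proof needs a version of this fact that is uniform in the radius and compares nearby radii.

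A third strand estimates efficient weights by regression (Britten-Jones, 1999; Ao, Li, and Zheng, 2019). The latter authors also tune an $\ell_1$ fraction, but with a risk-based criterion that we do not analyze.

Section 2 states the results, Section 3 evaluates them at the dimensions used by LZZ, and Section 4 concludes. The appendix contains the proofs.

## 2 Methodology

### 2.1 The Portfolio and Its Tuning Rule

Let $x_t$ be the excess returns on $N$ factors, with mean $\mu$ and covariance matrix $\Sigma$. Risk aversion only rescales the weights, so we set it to one. Define
$$
S=\Sigma+\mu\mu',\qquad \zeta=\mu'\Sigma^{-1}\mu,\qquad v=\frac1{1+\zeta},\qquad \omega^\star=S^{-1}\mu,\qquad \lambda=\|\omega^\star\|_1 .
$$
Writing $\|h\|_S^2=h'Sh$, the population loss is
$$
Q(\omega)=\mathbb E(1-\omega'x_t)^2=v+\|\omega-\omega^\star\|_S^2 .
$$
We call an estimated portfolio *efficient* if its loss converges in probability to $v$. Equivalently, its expected return and volatility converge to those of $\omega^\star$, which is the conclusion of LZZ's Theorem 1. Its Sharpe ratio $\mathrm{SR}$ then converges to the maximum $\sqrt\zeta$.

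In a given sample, let $\hat\omega(r)$ minimize the sample loss $\widehat Q$ subject to $\|\omega\|_1\le r$. Let $B$ be the smallest $\ell_1$ norm of a least squares solution. The path ends at $r=B$, and we set $\hat\omega(r)=\hat\omega(B)$ for larger $r$.

Split the $T$ observations into $K$ equal folds, independently of the data, and put $\kappa=1-1/K$. Let $\hat\omega_k(\cdot)$ and $B_k$ be computed without fold $k$, and let $B_{\min}=\min_kB_k$. CV selects the fraction $\hat\xi$ that minimizes the total validation loss of the portfolios $\hat\omega_k(\xi B_k)$. The split is repeated $J$ times and the selected fractions are averaged into $\bar\xi$. REP is
$$
\hat\omega=\hat\omega(\hat r),\qquad \hat r=\bar\xi B, \tag{1}
$$
computed on the full sample. LZZ take $K=J=10$. We read their Section 2.5 in the standard way, with each training path indexed by its own least squares norm.

### 2.2 The Radius Selected by Cross-validation

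We maintain four assumptions as $T\to\infty$.

**A1**: The returns are i.i.d. $N(\mu,\Sigma)$.

**A2**: Exactly the first $s\ge1$ entries of $\omega^\star$ are nonzero. Neither $s$ nor the joint distribution of these factors depends on $N$ or $T$.

**A3**: There are constants $\ell,L>0$ with $\Sigma\succeq\ell I$ and $\max_j\Sigma_{jj}\le L$.

**A4**: $K\ge2$ and $J\ge1$ are fixed. CV searches over $\{0,1/M,\dots,1\}$ with $M\ge T^3$. Both $M$ and $N$ are at most a fixed power of $T$.

These conditions imply those of LZZ, so any fixed radius $r\ge\lambda$ gives an efficient portfolio. A3 allows the largest eigenvalue of $\Sigma$ to be of order $N$.

**Theorem 1.** *Under A1–A4, each split satisfies $\hat\xi B_{\min}\xrightarrow{P}\lambda$. Consequently,*
$$
\hat r=\lambda\,\widehat C\,(1+o_p(1)),\qquad \widehat C=\frac1J\sum_{i=1}^J\frac{B}{B^{(i)}_{\min}}, \tag{2}
$$
*where $i$ indexes the splits.*

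The minimum appears because the loss is asymmetric. A radius below $\lambda$ has a cost of constant order, while a radius above it has a vanishing cost. CV therefore raises $\xi$ until every training radius reaches $\lambda$, and the small cost of going further is enough to stop it there.

To interpret $\widehat C$, let $\omega(c)$ minimize $Q$ subject to $\|\omega\|_1\le c\lambda$.

**Proposition 1.** *Assume A1–A4 and $\widehat C\xrightarrow{P}c<\infty$. Then $\|\hat\omega-\omega(c)\|_S\xrightarrow{P}0$.*

*(a) If $c<1$, REP is inefficient, and $\mu'\omega^\star-\mu'\omega(c)\ge\ell(1-c)^2\lambda^2/s$. If also $c>0$ and $\operatorname{sgn}(\omega^\star_j)\mu_j$ is not the same for all $j\le s$, the Sharpe ratio of REP stays bounded away from $\sqrt\zeta$.*

*(b) If $c\ge1$, REP is efficient, and the share of $\|\hat\omega\|_1$ held in factors outside the pricing kernel converges in probability to $1-1/c$.*

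### 2.3 Fewer Factors than Training Observations

The estimation error in the least squares norm is governed by
$$
b=\sqrt{2v/\pi}\,\sum_{j=1}^N\sqrt{(S^{-1})_{jj}},
$$
which is of exact order $N$ under A2 and A3.

**Theorem 2.** *Assume A1–A4 and $\limsup N/T<\kappa$. Then*
$$
\widehat C=\frac{\lambda+b/\sqrt{T-N}}{\lambda+b/\sqrt{\kappa T-N}}+o_p(1). \tag{3}
$$
*REP is efficient if and only if $N/\sqrt T\to0$. If $N/\sqrt T\to\infty$ and $N/T\to\rho$, then*
$$
\widehat C\xrightarrow{P}\sqrt{(\kappa-\rho)/(1-\rho)} .
$$

OLS is efficient whenever $N/T\to0$ (Lemma 2 below). For $\sqrt T\ll N\ll T$, regularization therefore turns an efficient rule into an inefficient one.

### 2.4 The Efficiency Threshold

When $N>\kappa T$, the training fits at $\xi=1$ interpolate the data, and their norms increase with the sample size. To compare the two denominators, let $g\in\mathbb R^N$ and $g_0\in\mathbb R$ be independent standard normal and define
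$$
D(r)=\mathbb E\min_{w\in\mathbb R^N}\Big\{\|g-S^{-1/2}w\|_2^2+\big(g_0+r\|w\|_\infty/\sqrt v\big)_+^2\Big\}. \tag{4}
$$
Roughly, $D(r)$ is the number of observations that a portfolio of norm $r$ can interpolate. It is continuous and nondecreasing, with limit $N+1/2$. Hence there is a unique $T^*>N$ solving
$$
D\big(b/\sqrt{T^*-N}\big)=\kappa T^* . \tag{5}
$$

**Theorem 3.** *Under A1–A4, $T^*\le(N+1)/\kappa$, and $T^*/N$ stays bounded away from one as $N\to\infty$.*

*(a) If $\limsup T/T^*<1$, REP is efficient if and only if $|T-N|\to\infty$. When $|T-N|$ is bounded, the gap $\sqrt\zeta-\mathrm{SR}(\hat\omega)$ is bounded away from zero in probability.*

*(b) If $\liminf T/T^*>1$, REP is efficient if and only if $T/N^2\to\infty$.*

*(c) If $N/T\to\kappa$, then $\widehat C\xrightarrow{P}0$. If in addition one factor's absolute mean exceeds all others by a fixed margin, REP holds only that factor with probability tending to one.*

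Three remarks follow. First, parts (a) and (b) leave out only the transition $T/T^*\to1$. Second, Krämer's two peaks are different in kind. The peak at $T=N$ has bounded width, whereas the peak at $\kappa T=N$ lies inside a long region of failure. Third, the factor in part (c) is chosen for its mean and need not belong to the pricing kernel.

The threshold is explicit for uncorrelated factors. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For $p\in(0,1)$, define $\psi(p)=\phi(u)/u-\bar\Phi(u)$, where $2\bar\Phi(u)=p$.

**Corollary 1.** *Assume A1–A4, $\Sigma=\sigma^2I$, and $N\to\infty$. Then $N/T^*$ converges to the unique $\rho^*\in(\kappa,1)$ with*
$$
\psi(\kappa/\rho^*)=\frac{\rho^*}{\pi(1-\rho^*)} .
$$
*For $K=10$, $\rho^*\approx0.948$. If $N/T\to\rho\in(1,\infty)$, then $\widehat C^2\xrightarrow{P}\psi(1/\rho)/\psi(\kappa/\rho)>1$.*

### 2.5 Restoring Efficiency

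Theorem 1 identifies a consistent estimate of $\lambda$ that requires no further computation.

**Corollary 2.** *Under A1–A4, refit with the average over splits of $\hat\xi B_{\min}$ in place of $\hat r$. The resulting portfolio is efficient, and its $\ell_1$ distance from $\omega^\star$ converges in probability to zero. Krämer's (2009) radius, which uses the mean of the $B_k$ in place of their minimum, also gives an efficient portfolio.*

### 2.6 The Linear Regression Case

Our proofs also cover a random response. Let $y_t=\beta'x_t+\varepsilon_t$ with i.i.d. $x_t\sim N(0,S)$ and independent normal errors of fixed positive variance. Suppose $\beta$ has a fixed support and fixed nonzero entries, and the regressors in the support have a fixed distribution. Suppose $S$ satisfies the bounds in A3.

**Corollary 3.** *In this model, under A4, the preceding results hold for the LASSO tuned by (1), with efficiency meaning that the excess prediction risk vanishes. In particular, if $\sqrt T\ll N\ll T$, the selected radius converges in probability to $\sqrt{1-1/K}\,\|\beta\|_1$ and the LASSO is inconsistent, although OLS is consistent.*

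## 3 Implications for the Designs of LZZ

Table 1 evaluates our limits at four of the values of $N/T$ used by LZZ, with $K=10$. The entries are asymptotic formulas, not simulation results.

**Table 1: Limiting Ratio of the Selected Radius to the Correct Radius**

| Design | $N$ | $T$ | $c$ | Covariance |
|---|---|---|---|---|
| Baseline rolling window | 175 | 120 | 1.20 | $\sigma^2I$ |
| Long rolling window | 175 | 240 | 0.79 | any satisfying A3 |
| Simulation | 100 | 120 | 0.63 | any satisfying A3 |
| Simulation | 100 | 240 | 0.91 | any satisfying A3 |

The baseline lies on the efficient side of the threshold, so our results do not contradict its reported performance. They do bear on the question of which factors matter. At $c=1.20$, about one sixth of the gross factor exposure goes to factors outside the kernel. The other three designs lie on the inefficient side.

When $c<1$, weak priced factors can disappear. Take $\Sigma=\sigma^2I$, $s=2$, $\mu_1>0$, and $\mu_2=q\mu_1$ with $0<q\le(1-c)/(1+c)$. The portfolio with weight $c\lambda$ on the first factor has $1-\mu'\omega\ge v$. It therefore satisfies the optimality condition $(1-\mu'\omega)(\mu_1-\mu_2)\ge\sigma^2c\lambda$ and equals $\omega(c)$. At $c=0.63$, the second factor receives zero limiting weight whenever its mean is below 22% of the first.

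The loss in Sharpe ratio is more modest. Since $c\omega^\star$ is feasible, for $0<c<1$,
$$
\frac{\mathrm{SR}^2(\omega(c))}{1+\mathrm{SR}^2(\omega(c))}\ \ge\ 1-Q(\omega(c))\ \ge\ \big[1-(1-c)^2\big]\frac{\zeta}{1+\zeta}.
$$
The Sharpe loss is thus of second order in $1-c$. It is very small when $N\ll T$, and it can become large as $N$ approaches $\kappa T$.

## 4 Conclusion

Cross-validating an $\ell_1$ fraction carries a change in the least squares norm into the final portfolio. For normal returns with a fixed sparse kernel and covariance bounded as in A3, this makes REP inefficient for sample lengths from a threshold of order $N$ up to order $N^2$, and when $T-N$ is bounded. The ratio $\widehat C$ reveals the distortion, and refitting at $\hat\xi B_{\min}$ removes it. Kernels with a growing number of factors, and markets with nearly duplicate factors, remain open.

## References

Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp. 2014. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3:224–94.

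Ao, M., Y. Li, and X. Zheng. 2019. Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies* 32:2890–919.

Britten-Jones, M. 1999. The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance* 54:655–71.

Calamai, P. H., and J. J. Moré. 1987. Projected gradient methods for linearly constrained problems. *Mathematical Programming* 39:93–116.

Chatterjee, S. 2014. A new perspective on least squares under convex constraint. *Annals of Statistics* 42:2340–81.

Chatterjee, S., and J. Jafarov. 2015. Prediction error of cross-validated Lasso. arXiv:1502.06291.

Chetverikov, D., Z. Liao, and V. Chernozhukov. 2021. On cross-validated Lasso in high dimensions. *Annals of Statistics* 49:1300–17.

Homrighausen, D., and D. J. McDonald. 2017. Risk consistency of cross-validation with lasso-type procedures. *Statistica Sinica* 27:1017–36.

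Krämer, N. 2009. On the peaking phenomenon of the Lasso in model selection. arXiv:0904.4416.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin. 2017. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 277–99. Springer.

Luo, B., G. Zhou, and T. Zhou. 2024. Which factors matter in the pricing kernel? Working paper.

Meyer, M., and M. Woodroofe. 2000. On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28:1083–104.

Tibshirani, R. 1996. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society Series B* 58:267–88.

Tibshirani, R. J. 2013. The lasso problem and uniqueness. *Electronic Journal of Statistics* 7:1456–90.

Tibshirani, R. J., and J. Taylor. 2012. Degrees of freedom in lasso problems. *Annals of Statistics* 40:1198–232.

Zhu, L., and J. Jiang. 2027. A sharp boundary for cross-validated lasso penalties. arXiv:2612.48699.

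## Appendices

### A.1 Notation and Cited Results

We treat two designs together. Write $x_t=y_t\mu+\Sigma^{1/2}z_t$ with $z_t\sim N(0,I)$. The *portfolio design* has $y_t=1$. The *regression design* has $y_t\sim N(0,1)$, independent of $z_t$. In both, $Q(\omega)=\mathbb E(y_t-\omega'x_t)^2$.

For a sample $(y,X)$ of size $n$, put
$$
\varepsilon=y-X\omega^\star,\qquad \widehat S=X'X/n,\qquad \eta=\sqrt{\log n/n}.
$$
In both designs $\mathbb E\,x_t\varepsilon_t=0$. In the regression design, $X=GS^{1/2}$ with $G$ standard Gaussian, and $\varepsilon\sim N(0,vI)$ is independent of $G$.

The lemmas assume A2, A3, and that $N$ is at most polynomial in $n$. Note that $S\succeq\ell I$ and $S_{jj}\le L(1+\zeta)$, because $\mu_j^2\le\Sigma_{jj}\zeta$. Constants $C$ and $c_0$ are positive and may change between occurrences. "Whp" means with probability tending to one, and $U\asymp_pV$ means that $U/V$ and $V/U$ are both $O_p(1)$. We pass to subsequences without comment.

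If $\omega=\alpha\omega^\star+h$ with $h'S\omega^\star=0$, then $\mu'\omega=\alpha(1-v)$ and
$$
\frac{\mathrm{SR}^2(\omega)}{1+\mathrm{SR}^2(\omega)}=\frac{\alpha^2(1-v)^2}{\alpha^2(1-v)+\|h\|_S^2}. \tag{A.1}
$$

We use four published results.

**(R1)** (Tibshirani, 2013.) For a continuously distributed design, the LASSO solution at $r<B$ is almost surely unique. For $r\le B$, the path has norm $r$ and at most $n$ nonzero entries.

**(R2)** (Liaw et al., 2017.) Let $W$ have $n$ independent rows with identity second moment and bounded sub-Gaussian norm. For a bounded set $\mathcal T$ and $u\ge1$, with probability at least $1-e^{-u^2}$,
$$
\sup_{h\in\mathcal T}\big|\|Wh\|_2-\sqrt n\|h\|_2\big|\le C\Big(\mathbb E\sup_{h\in\mathcal T}|g'h|+u\sup_{h\in\mathcal T}\|h\|_2\Big),
$$
where $g$ is standard Gaussian.

**(R3)** (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012.) Let $\hat y$ be the projection of $y\sim N(m,vI)$ onto a polytope, and let $d$ be the dimension of the smallest face containing $\hat y$. Then $\mathbb E(y-m)'\hat y=v\,\mathbb Ed$.

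**(R4)** (Amelunxen et al., 2014, Theorem I.) Let $\mathcal K\subset\mathbb R^{N+1}$ be a closed convex cone and let $\delta(\mathcal K)$ be the expected squared distance from a standard Gaussian vector to its polar. Consider a uniformly random subspace of codimension $n$. It meets $\mathcal K$ nontrivially with probability tending to one if $(\delta(\mathcal K)-n)/\sqrt N\to\infty$, and to zero if this ratio tends to $-\infty$.

In both designs, (R2) applies to the rows $(y_t,z_t')$. Apply it to the image of the $\ell_1$ ball under $\Delta\mapsto(\mu'\Delta,\Sigma^{1/2}\Delta)$, and apply Bernstein's inequality to each coordinate of $X'\varepsilon$. Whp,
$$
\big|\|\Delta\|_{\widehat S}-\|\Delta\|_S\big|\le C\eta\|\Delta\|_1\ \text{ for all }\Delta,\qquad \|X'\varepsilon/n\|_\infty\le C\eta. \tag{A.2}
$$
If $N=O(n)$, applying (R2) to the unit sphere gives, whp,
$$
\|\Delta\|_{\widehat S}\le C\|\Delta\|_S\ \text{ for all }\Delta. \tag{A.3}
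$$

### A.2 Lemmas

The first lemma turns the classical link between mean-variance and regression statistics into a comparison of probabilities.

**Lemma 1.** *Let $a=\|y\|_2/\sqrt n$. If an event determined by $(X'X,X'y/a)$ has probability tending to zero in the regression design, the same is true in the portfolio design.*

*Proof.* In the regression design, choose an orthogonal matrix $O$, depending on $y$, with $Oy=a\mathbf 1$. Given $y$, the rows of $OX$ are i.i.d. $N(a\mu,\Sigma)$. Call this law $P_a$. Also $X'X=(OX)'OX$ and $X'y/a=(OX)'\mathbf 1$. Since $\int(dP_1/dP_a)^2dP_a=e^{n(1-a)^2\zeta}$, the Cauchy-Schwarz inequality gives
$$
P_1(E)^2\le e^{n(1-a)^2\zeta}P_a(E).
$$
For large $n$, the event $n(1-a)^2\le1$ has probability at least $1/2$. Averaging over it shows that $P_1(E)^2$ is at most $2e^\zeta$ times the probability of $E$ in the regression design. □

Replacing $y$ by $y/a$ divides all radii and weights by $a$, and $a\xrightarrow{P}1$. Thus $O_p$ bounds and relative limits for $B$, and limits for the minimal sample loss, pass to the portfolio design.

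**Lemma 2.** *We have $\sup_{\|\omega\|_1\le r}|\widehat Q(\omega)/Q(\omega)-1|\xrightarrow{P}0$ in each of three cases: (i) $r=o(1/\eta)$; (ii) $N=O(n)$ and $r=o(\sqrt n)$; (iii) $N=o(n)$ and $r=\infty$.*

*Proof.* Apply (R2) to the unit vectors $(1-\mu'\omega,-\Sigma^{1/2}\omega)/\sqrt{Q(\omega)}$ with $\|\omega\|_1\le r$. Split each coordinate of $\Sigma^{1/2}g$ into its value clipped to $[-u,u]$ and a remainder. Each remainder has second moment at most $Le^{-u^2/2L}$. Since $Q(\omega)\ge v$ and $Q(\omega)\ge\ell\|\omega\|_2^2$, the expected supremum in (R2) is at most
$$
1+ur/\sqrt v+\sqrt{NL/\ell}\;e^{-u^2/4L}.
$$
This is $o(\sqrt n)$ if we take $u=C\sqrt{\log n}$ in case (i), let $u\to\infty$ slowly in case (ii), and take $u=0$, omitting the clipped term, in case (iii). □

If $n\le N=O(n)$, case (ii) shows that whp no portfolio of norm $o(\sqrt n)$ interpolates the sample. Hence
$$
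\sqrt n/B=O_p(1). \tag{A.4}
$$

**Lemma 3.** *The least squares norm in a sample of size $n$ has the following properties.*

*(i) If $N<n$, then $B\asymp_p\lambda+b/\sqrt{n-N}$. The ratio converges in probability to one if $n-N\to\infty$.*

*(ii) If $N\ge n$, put $b_n=\sqrt{Nn/(N-n+1)}$. Then $B=O_p(b_n)$ and $b_n/B=O_p(\sqrt{\log n})$. If $N/n\to1$, then $B\asymp_pb_n$.*

*(iii) Let $n\le N=O(n)$, $r\to\infty$, and $\delta>0$. If $D(r)\ge n+\delta N$, then $B\le(1+o_p(1))r$. If $D(r)\le n-\delta N$, then $B\ge(1-o_p(1))r$.*

*Proof.* By Lemma 1 we may use the regression design.

(i) The OLS error is distributed as $\sqrt v\,S^{-1/2}g/\chi$, where $\chi^2\sim\chi^2_{n-N+1}$ is independent of $g$. The function $g\mapsto\|S^{-1/2}g\|_1$ has mean $b/\sqrt v$ and Lipschitz constant at most $\sqrt{N/\ell}$. The first $s$ coordinates of $S^{-1/2}g$ are $O_p(1)$. Therefore
$$
B=\lambda+\big(b+O_p(\sqrt N)\big)/\chi .
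$$
If $N\to\infty$, the error term is $o_p(b)$. If $N$ is bounded, $B\xrightarrow{P}\lambda$. Both cases give the claim.

(ii) Let $B^\circ=\min\{\|\omega\|_1:X\omega=\varepsilon\}$, so that $|B-B^\circ|\le\lambda$. Put $h=G'(GG')^{-1}\varepsilon$. Its direction is uniform, and $\|h\|_2^2$ is distributed as $\|\varepsilon\|_2^2/\chi^2_{N-n+1}$ with independent numerator and denominator. Thus $\sqrt N\|h\|_2\asymp_pb_n\ge\sqrt n$.

The solutions of $X\omega=\varepsilon$ are $\omega=S^{-1/2}(h+k)$ with $k\in\ker G$, and $h\perp\ker G$. Taking $k=0$ gives $B^\circ\le\sqrt{N/\ell}\,\|h\|_2$. For every solution, whp,
$$
\|h\|_2^2=(S^{1/2}h)'\omega\le\|S^{1/2}h\|_\infty\|\omega\|_1\le C\sqrt{\log n/N}\,\|h\|_2\|\omega\|_1 .
$$
This proves the first two bounds.

Now let $d=N-n+1=o(N)$. The space $F=\operatorname{span}(h)+\ker G$ is uniformly distributed, so it has the law of the range of an $N\times d$ standard Gaussian matrix $H$. For a fixed unit vector $w$, Gaussian concentration gives $\|S^{-1/2}Hw\|_1\ge b/(2\sqrt v)$ except with probability $e^{-c_0N}$. Whp $\|H\|_{\rm op}\le2\sqrt N$, and then this function of $w$ is $(2N/\sqrt\ell)$-Lipschitz. A union bound over a net of small constant mesh, with $e^{O(d)}$ points, gives
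$$
\|S^{-1/2}z\|_1\ge c_0\sqrt N\|z\|_2\quad\text{for all }z\in F
$$
whp. Since $\|h+k\|_2\ge\|h\|_2$, we get $B^\circ\ge c_0\sqrt N\|h\|_2$.

(iii) We have $B^\circ\le r$ exactly when the kernel of the standard Gaussian matrix $[G,-\varepsilon/\sqrt v]$ meets the cone
$$
\mathcal K_r=\{(S^{1/2}\omega,\tau):\sqrt v\|\omega\|_1\le r\tau\}
$$
nontrivially. Its polar is $\{(S^{-1/2}w,-u):u\ge r\|w\|_\infty/\sqrt v\}$, so $\delta(\mathcal K_r)=D(r)$. Apply (R4). □

Parts (i) and (ii) imply that, for the $K$ training samples of size $n=\kappa T$,
$$
\max_kB_k=O_p(n),\qquad \max_kB_k/B_{\min}=O_p(\sqrt{\log n}). \tag{A.5}
$$

The last lemma describes the excess loss along the path. Put $\Delta(r)=\hat\omega(r)-\omega^\star$, $e(r)=\|\Delta(r)\|_S^2$, and $\bar r=n^{0.1}$.

**Lemma 4.** *Fix $\delta>0$. Whp, the following hold simultaneously for all radii $r,r'\le B$.*

*(a) If $\min(\lambda,B)\le r\le\bar r$, then $e(r)\le C(r+\lambda)\eta$. If also $r\le\lambda+1/n$, then $e(r)\le C\eta^2$.*

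*(b) If $\lambda\le r\le r'\le\bar r$, then $e(r')\ge e(r)-n^{-0.58}$.*

*(c) If $\lambda+\delta\le r\le\bar r$, then $e(r)\ge n^{-0.52}$.*

*(d) If $r\ge\bar r$, then $e(r)\ge n^{-0.42}$.*

*Proof.* Write $\hat e(r)=\|\Delta(r)\|^2_{\widehat S}$ and work on the event (A.2).

(1) *Upper bounds.* For $r\ge\min(\lambda,B)$ we have $\widehat Q(\hat\omega(r))\le\widehat Q(\omega^\star)$. Hence
$$
\hat e\le2\varepsilon'X\Delta/n\le C\eta\|\Delta\|_1 .
$$
For $r\le\bar r$ we have $\eta\|\Delta\|_1\le\eta(r+\lambda)\le1$, so (A.2) gives $e\le C\eta\|\Delta\|_1$ as well. If $r\le\lambda+1/n$, the constraint gives
$$
\|\Delta\|_1\le2\sum_{j\le s}|\Delta_j|+1/n\le C\sqrt e+1/n,
$$
so $e\le C\eta^2$. This proves (a). For $\lambda\le r\le\bar r$, it also follows from (A.2) that
$$
|e(r)-\hat e(r)|\le C(\eta\bar r)^{3/2}\le n^{-0.59}. \tag{A.6}
$$

(2) *Monotonicity.* Call a radius *regular* if the first $s$ weights of $\hat\omega(r)$ are nonzero and have the signs of $\omega^\star$. A radius that is not regular has $e(r)\ge\ell\min_{j\le s}(\omega_j^\star)^2$. By (a), all radii in $[\lambda,\min(B,\bar r)]$ are regular. We claim that
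$$
\hat e(r)\le\hat e(r')\quad\text{for all regular radii }\lambda\le r<r'\le B. \tag{A.7}
$$

Define the sublinear function
$$
f(\Delta)=\sum_{j\le s}\operatorname{sgn}(\omega^\star_j)\Delta_j+\sum_{j>s}|\Delta_j| .
$$
Near a regular solution, $\|\omega^\star+\Delta\|_1=\lambda+f(\Delta)$. So $\Delta(r)$ is a local, and hence global, minimizer of $\|\varepsilon-X\Delta\|_2$ subject to $f(\Delta)\le r-\lambda$.

Put $p=X\Delta(r)$, $q=X\Delta(r')$, and $\theta=(r-\lambda)/(r'-\lambda)$. The fit $\theta q$ is feasible at $r$, and $p+(1-\theta)q$ is feasible at $r'$. The two projection inequalities are
$$
(\varepsilon-p)'(\theta q-p)\le0,\qquad(\varepsilon-q)'(p-\theta q)\le0.
$$
Adding them, as in the projection argument of Calamai and Moré (1987), gives
$$
0\ge(q-p)'(\theta q-p)\ge(\|p\|_2-\|q\|_2)(\|p\|_2-\theta\|q\|_2).
$$
Thus $\|p\|_2\le\|q\|_2$, which is (A.7). Together with (A.6), this proves (b).

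(3) *Sparsity.* Let $[r_1,r_2]$ be either $[\lambda+\delta/3,\lambda+\delta/2]$ or $[\bar r/3,\bar r/2]$. We show that whp
$$
\text{some }r_0\in[r_1,r_2]\text{ has }r_0\ge B\ \text{ or }\ \|\hat\omega(r_0)\|_0\le r_2n^{0.51}. \tag{A.8}
$$

In the regression design, take the midpoint $r_0$ and condition on $X$. The fitted vector is the projection of $y$ onto the convex hull of the points $\pm r_0X_j$, where $X_j$ is column $j$. By (R3),
$$
v\,\mathbb Ed=\mathbb E\,\varepsilon'X\Delta(r_0)\le(r_0+\lambda)\,\mathbb E\|X'\varepsilon\|_\infty\le Cr_0\sqrt{n\log n}.
$$
By Carathéodory's theorem, some solution has at most $d+1$ nonzero entries. For $r_0<B$ it is $\hat\omega(r_0)$, by (R1). Markov's inequality now gives (A.8). For the response $y/a$, the corresponding radius $r_0/a$ lies in $[r_1,r_2]$ whp. Lemma 1 therefore gives (A.8) in the portfolio design.

(4) *Lower bounds.* In cases (c) and (d), the corresponding interval in step (3) lies below $r\le B$. So (A.8) supplies a sparse solution at some $r_0<r$, and
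$$
e(r_0)\ge\ell\,\frac{\|\Delta(r_0)\|_1^2}{\|\Delta(r_0)\|_0}\ge\frac{\ell(r_0-\lambda)^2}{r_2n^{0.51}+s}.
$$
In case (c) this is at least $c_0n^{-0.51}$, and (b) completes the proof.

In case (d) it is at least $c_0n^{-0.41}$. We may assume that $r$ is regular. Then (A.6) and (A.7) give $\hat e(r)\ge c_0n^{-0.41}$. By (R1), $\Delta(r)$ has at most $n+s$ nonzero entries, so $\|\Delta(r)\|_1\le\sqrt{(n+s)e(r)/\ell}$. Now (A.2) gives $\hat e(r)\le C(\log n)\,e(r)$, which proves (d). □

### A.3 Proof of Theorem 1

Fix a split and $\delta>0$, and let $n=\kappa T$. All statements below hold whp. Let $e_k$ be the excess loss along the $k$th training path, and put $E(\xi)=\sum_ke_k(\xi B_k)$.

(1) *Validation error.* Let $V(\xi)$ be the sum over folds of the mean validation loss of $\hat\omega_k(\xi B_k)$ minus that of $\omega^\star$. Then $\hat\xi$ minimizes $V$ on the grid.

Given the training sample, the validation terms $(x_t'\Delta)^2-2\varepsilon_tx_t'\Delta$ are i.i.d. They have mean $e_k$ and sub-exponential norm at most $C(e_k+\sqrt{e_k})$. Bernstein's inequality and a union bound over the grid give
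$$
|V(\xi)-E(\xi)|\le C\eta\big(E(\xi)+\sqrt{E(\xi)}\big)\quad\text{at every grid point.} \tag{A.9}
$$

(2) *A benchmark.* Let $\xi_0$ be the smallest grid point with $\xi_0B_{\min}\ge\min(\lambda,B_{\min})$. By (A.5) and A4,
$$
\xi_0B_{\min}\le\lambda+1/n,\qquad \min(\lambda,B_k)\le\xi_0B_k\le n^{0.01}\ \text{ for every }k.
$$
Lemma 4(a) gives $E(\xi_0)\le n^{-0.48}$. Since $V(\hat\xi)\le V(\xi_0)$, (A.9) first yields $E(\hat\xi)\le Cn^{-0.48}$, and then
$$
E(\hat\xi)\le E(\xi_0)+n^{-0.7}. \tag{A.10}
$$

(3) *The radius is not too small.* A portfolio of norm at most $\lambda-\delta$ differs from $\omega^\star$ by at least $\delta$ in $\ell_1$ on the first $s$ coordinates. Its excess loss is therefore at least $\ell\delta^2/s$. Since $E(\hat\xi)\to0$, we have $\hat\xi B_{\min}>\lambda-\delta$.

(4) *The radius is not too large.* Lemma 4(d) and the bound on $E(\hat\xi)$ force $\hat\xi B_k<\bar r$ for all $k$. Suppose that $\hat\xi B_{\min}\ge\lambda+\delta$. Then $\xi_0\le\hat\xi$, and $\xi_0B_k\ge\lambda$ for all $k$. Apply parts (a) and (c) of Lemma 4 to a fold attaining $B_{\min}$, and part (b) to the others. This gives
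$$
E(\hat\xi)-E(\xi_0)\ge n^{-0.52}-C\eta^2-Kn^{-0.58},
$$
which contradicts (A.10).

Hence $\hat\xi B_{\min}\xrightarrow{P}\lambda$. Averaging $\hat\xi B$ over the $J$ splits gives (2). □

### A.4 Proof of Proposition 1

We have $\hat r\xrightarrow{P}c\lambda$. By Lemma 2(i), $Q(\hat\omega)$ is within $o_p(1)$ of the minimum of $Q$ over the ball of radius $\hat r$. Because $\|\cdot\|_S\le C\|\cdot\|_1$, rescaling portfolios between the balls of radii $\hat r$ and $c\lambda$ moves them by $o_p(1)$ in $\|\cdot\|_S$. On the latter ball,
$$
Q(\omega)-Q(\omega(c))\ge\|\omega-\omega(c)\|_S^2 .
$$
This proves the convergence.

(a) The portfolio $\omega(c)$ is the $S$-projection of $\omega^\star$ onto a convex set containing zero. Therefore
$$
\mu'(\omega^\star-\omega(c))=\omega^{\star\prime}S(\omega^\star-\omega(c))\ge\|\omega^\star-\omega(c)\|_S^2\ge\ell(1-c)^2\lambda^2/s.
$$

For $c>0$ we have $Q(\omega(c))\le Q(c\omega^\star)<1$. So the expected return of $\omega(c)$ is bounded away from zero, and $\mathrm{SR}(\hat\omega)-\mathrm{SR}(\omega(c))\xrightarrow{P}0$.

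Suppose $\mathrm{SR}(\omega(c))\to\sqrt\zeta$ along a subsequence. By (A.1), $\omega(c)=\alpha\omega^\star+h$ with $\|h\|_S\to0$. The first $s$ coordinates then give $|\alpha|\le c+o(1)$, so $Q(\omega(c))\ge Q(c\omega^\star)-o(1)$.

The gradient of $Q$ at $c\omega^\star$ is $-2(1-c)\mu$. If $\operatorname{sgn}(\omega_j^\star)\mu_j$ is not constant over $j\le s$, then $c\omega^\star$ violates the optimality conditions of the fixed $s$-factor problem. A feasible portfolio thus improves on it by a fixed amount, a contradiction.

(b) Here $\omega(c)=\omega^\star$. The first $s$ weights of $\hat\omega$ have norm tending to $\lambda$, while $\|\hat\omega\|_1=\hat r\xrightarrow{P}c\lambda$. □

### A.5 Proof of Theorem 2

Apply Lemma 3(i) with $n=T$ and $n=\kappa T$ to obtain (3). Since $b$ is of exact order $N$, the fraction in (3) tends to one exactly when $N/\sqrt T\to0$. Otherwise it has a subsequential limit below one. Proposition 1 gives the efficiency criterion. The final limit follows because $\lambda$ is negligible when $N/\sqrt T\to\infty$. □

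### A.6 Proof of Theorem 3

Since $D\le N+1$, we have $T^*\le(N+1)/\kappa$. Put $r^*=b/\sqrt{T^*-N}$, so that $r^*\ge c_0\sqrt N$ and $D(r^*)=\kappa T^*$.

Suppose $T^*/N\to1$ along a sequence with $N\to\infty$. Then $r^*/\sqrt N\to\infty$. For $n=\lfloor(1+\kappa)N/2\rfloor$, Lemma 3(iii) gives $B\ge(1-o_p(1))r^*$, whereas Lemma 3(ii) gives $B=O_p(\sqrt N)$. This contradiction proves the claim about $T^*/N$.

*Part (c).* Parts (i) and (ii) of Lemma 3 give $B=O_p(\sqrt T)$ and $B_k/\sqrt T\xrightarrow{P}\infty$. Thus $\widehat C\xrightarrow{P}0$ and $\hat r\xrightarrow{P}0$, while $\hat r>0$ whp by Theorem 1.

The optimality conditions require every held factor to maximize $|(X'y/T-\widehat S\hat\omega)_j|$. By (A.2), this vector is within $o_p(1)$ of $\mu$ in the maximum norm. The margin condition leaves only one maximizer.

*Part (b).* Since $T^*>N$, we may assume $N/T\to\rho<1$. Theorem 2 covers $\rho<\kappa$, and part (c) covers $\rho=\kappa$.

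If $\rho>\kappa$, then $D(r^*)\le\kappa T-c_0N$, so Lemma 3(iii) gives $B_k\ge(1-o_p(1))r^*$. With Lemma 3(i),
$$
\widehat C\le(1+o_p(1))\sqrt{\frac{T^*-N}{T-N}}\le(1+o_p(1))\sqrt{T^*/T}.
$$
So whp $\hat r$ stays below $\lambda$ by a fixed amount, and REP is inefficient.

*Part (a), sufficiency.* The hypothesis implies $\liminf N/(\kappa T)>1$. Assume $|T-N|\to\infty$. We bound $\widehat C$ from below and from above.

If $N\ge T$, a portfolio that interpolates the full sample interpolates each training sample, so $\widehat C\ge1$. If $N<T$, then $D(r^*)\ge\kappa T+c_0N$. Lemma 3 gives $B_k\le(1+o_p(1))r^*$ and
$$
B\ge(1-o_p(1))\,b/\sqrt{T-N}\ge(1-o_p(1))r^* .
$$
In both cases $\hat r\ge\lambda-o_p(1)$.

If $N\ge2T$, Lemma 3(ii) gives $\hat r=O_p(\sqrt{\log T})$. If $N<2T$, Lemma 3 gives $B=O_p(T/\sqrt{|T-N|+1})$, and (A.4) gives $\sqrt T/B_k=O_p(1)$. Hence $\hat r=o_p(\sqrt T)$.

In either case Lemma 2 applies and yields
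$$
Q(\hat\omega)\le(1+o_p(1))\min_{\|\omega\|_1\le\hat r}Q(\omega)=v+o_p(1).
$$

*Part (a), necessity.* Let $|T-N|$ be bounded. Lemma 3 gives $B\asymp_pT$ and $B_k=O_p(\sqrt T)$. Hence $\sqrt T/\hat r=O_p(1)$.

Let $\omega_1$ be the full-sample OLS portfolio of the first $\lfloor T/2\rfloor$ factors. Lemma 3(i), applied to this smaller market, gives $\|\omega_1\|_1=O_p(\sqrt T)$. In the regression design its residual sum of squares is distributed as $v\chi^2_{\lceil T/2\rceil}$. By Lemma 1, $\widehat Q(\omega_1)\xrightarrow{P}v/2$ in both designs.

Given $\delta>0$, there is therefore a fixed $\theta\in(0,1)$ such that, for large $T$ and with probability at least $1-\delta$, the portfolio $(1-\theta)\omega^\star+\theta\omega_1$ is feasible and, by convexity,
$$
\widehat Q(\hat\omega)\le v-\theta v/3 .
$$

Write $\hat\omega=\alpha\omega^\star+h$ with $h'S\omega^\star=0$. The law of large numbers gives $\min_{\alpha'}\widehat Q(\alpha'\omega^\star)\xrightarrow{P}v$. By (A.3),
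$$
\widehat Q(\alpha\omega^\star)^{1/2}\le\widehat Q(\hat\omega)^{1/2}+C\|h\|_S ,
$$
so $\|h\|_S\ge c_0$, with $c_0$ depending on $\delta$.

Also $\|\hat\omega\|_{\widehat S}\le2\widehat Q(0)^{1/2}$ and $\|\omega^\star\|^2_{\widehat S}\xrightarrow{P}1-v$. Using (A.3) again, $|\alpha|\le C(1+\|h\|_S)$. Thus $|\alpha|/\|h\|_S$ is bounded, and (A.1) keeps the Sharpe ratio away from $\sqrt\zeta$. □

### A.7 Proofs of the Corollaries

*Corollary 1.* When $\Sigma=\sigma^2I$, we have $\mu_j=0$ for $j>s$. So $S$ differs from $\sigma^2I$ only in its first $s\times s$ block, and $b^2\sim2vN^2/(\pi\sigma^2)$. That block changes (4) by at most $s$, since the first $s$ entries of $w$ may be set to zero.

Suppose $r^2\sigma^2/(vN)\to\alpha^2\in(0,\infty)$. Minimize (4) first over $w$ with $\|w\|_\infty\le\sigma u$, and then over $u$. The law of large numbers, convexity in $u$, and domination by $(\|g\|_2^2+g_0^2)/N$ give
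$$
D(r)/N\to\min_{u\ge0}\big\{\mathbb E(|Z|-u)_+^2+\alpha^2u^2\big\},\qquad Z\sim N(0,1).
$$
The first-order condition is $\alpha^2=2[\phi(u)/u-\bar\Phi(u)]$, and the minimum equals $2\bar\Phi(u)$. Hence $D(r)/N\to p$, where $\alpha^2=2\psi(p)$.

The function $\psi$ increases strictly from zero to infinity. For $r=b/\sqrt{T-N}$ and $N/T\to\rho<1$, we have $\alpha^2=2\rho/[\pi(1-\rho)]$. Substituting in (5) and using monotonicity gives the equation for $\rho^*$ and the convergence of $N/T^*$.

Lemma 3(iii) gives $\sigma^2B^2/(vN)\xrightarrow{P}2\psi(p)$ when $n/N\to p\in(0,1)$. Taking $n=T$ and $n=\kappa T$ gives the limit of $\widehat C$. □

*Corollary 2.* The first radius converges in probability to $\lambda$ by Theorem 1. By (A.5), Krämer's radius lies between $\lambda-o_p(1)$ and $O_p(\sqrt{\log T})$. Lemma 2(i) gives efficiency for both. For the first radius $r$, the constraint also gives
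$$
\|\Delta(r)\|_1\le2\sum_{j\le s}|\Delta_j(r)|+(r-\lambda)_+\xrightarrow{P}0. \qquad\square
$$

*Corollary 3.* Rescale so that $y_t$ has unit variance, and put $\mu=S\beta$ and $\Sigma=S-\mu\mu'$. Then $\omega^\star=\beta$, the noise variance is $v$, and $vS\preceq\Sigma\preceq S$. The model is the regression design of Section A.1 and satisfies A2 and A3. Every proof above applies to that design. The last statement follows from Theorems 1 and 2 with $\rho=0$ and from Lemma 2(iii). □
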